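# $L_q$-Norm Based Inference for Change Points in High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**: In this article, we extend the functional central limit theorem of Zhang, Wang and Shao (2021) for $L_q$-norm based U-statistics from independent data to nonlinear stationary time series. After trimming, the processes corresponding to different even $q$ converge jointly to independent Gaussian processes. Under geometric dependence, which includes independence, four moments suffice in place of eight. An invariance principle holds with no condition on the spectrum of the long-run covariance matrix. Under polynomial dependence we give a condition on the dimension that is sharp for $q=2$. We then remove it by a differencing step that cancels the bias exactly. The resulting self-normalized tests are asymptotically pivotal and independent under summable dependence, however fast the dimension grows. We also derive the local power and, for every even $q$, a convergence rate for the self-normalized location estimator.

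## 1 Introduction

The power of a test for a change in a high-dimensional mean depends on how it pools the coordinates. Sums of squares (Horváth and Hušková, 2012) suit dense changes, maxima (Jirak, 2015) suit sparse ones, and Enikeeva and Harchaoui (2019) adapt to both for Gaussian data with independent components.

Building on He et al. (2021), Zhang, Wang and Shao (2021), henceforth ZWS, attached a self-normalized U-statistic to each even $q$. Their main theorem states that the underlying processes converge jointly to Gaussian processes that are independent across $q$, so the tests are easily combined. It assumes i.i.d. noise, eight moments and decaying cumulants across coordinates. They left the time series case open. Zhang, Wang and Shao (2023) obtained non-functional limits for i.i.d. data under four moments and raised the time series question again. Shu and Zhu (2027) study the bootstrap for mean tests of growing order.

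For serially dependent data, the related theory known to us concerns $q=2$ or maxima. Wang and Shao (2020) introduced trimming under a geometric moment contraction condition, and Wang et al. (2022) applied it to change points in linear processes. Gao et al. (2023) use sample splitting, and Li et al. (2019) estimate the bias. Wang et al. (2026) combine $L_2$ and $L_\infty$ tests for sub-Gaussian series with at least stretched-exponential decay of dependence. Li et al. (2026) calibrate a multiscale $L_2$ scan under eight moments, when the tail sums of the dependence coefficients are $O(h^{-\beta})$ with $\beta>1$.

We make three contributions. First, we prove the joint process convergence for all even $q$ and nonlinear time series. The theorem contains that of ZWS and halves its moment requirement. Second, we show that under weak cross-sectional dependence the only obstacle to an arbitrarily large dimension is a deterministic bias. Trimming cannot always make it negligible, but a difference of time-shifted statistics removes it exactly. Third, we extend the power analysis and obtain an estimation rate for general $q$, a problem that ZWS also deferred.

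Several tools are borrowed. The dependence measures follow Wu (2005) and El Machkouri et al. (2013). The reverse martingale expansion follows Liu and Lin (2009), and the martingale approximation follows Hannan (1973). The norm $N_q$ below is a complete bipartite graph norm in the sense of Hatami (2010). The replacement step is in the spirit of Mossel et al. (2010), and the maximal inequality is of the type in Bickel and Wichura (1971).

Section 2 presents the tests, their null limits and their power. Section 3 treats estimation, and Section 4 concludes. All proofs are in the supplement.

## 2 Test Statistics and Theoretical Properties

We observe $X_t=\mu_t+Z_t\in\mathbb R^p$ for $t=1,\dots,n$, where $p=p_n$, and test $\mathcal H_0:\mu_1=\dots=\mu_n$. The noise is centered, has finite fourth moments, and takes the form
$$Z_t=g_n(\varepsilon_t,\varepsilon_{t-1},\dots)$$
with i.i.d. innovations. Each $\varepsilon_t=(\varepsilon_{t,u})_u$ consists of countably many independent components in arbitrary measurable spaces. This is no restriction, since a single component is allowed. The long-run covariance matrix is $\Omega=\sum_{h\in\mathbb Z}\operatorname{cov}(Z_0,Z_h)$.

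For an array $A$, $\|A\|_q$ is the entrywise $\ell_q$ norm, $\|A\|_s$ the spectral norm and $A^{\circ c}$ the entrywise power. Norms of random variables are written $\|\cdot\|_{L^r}$. We fix a finite set $I$ of positive even integers with maximum $q^*$, and put
$$\langle x^1,\dots,x^q\rangle=\sum_{l=1}^px^1_l\cdots x^q_l,\qquad \sigma_q=\|\Omega\|_q^{1/2},\qquad a_{n,q}=n^{q/2}\sigma_q^q .$$
The symbol $\leadsto$ denotes weak convergence in the supremum norm.

### 2.1 U-statistic and Self-normalization

Let $m=m_n\ge0$ be an integer. A tuple of time points is *separated* if any two of its entries differ by more than $m$. Define
$$U_{n,q}(k;s,e)=\sum_{i}\sum_{j}\langle X_{i_1}-X_{j_1},\dots,X_{i_q}-X_{j_q}\rangle,$$
where $i$ runs over the separated tuples in $\{s,\dots,k\}^q$ and $j$ over those in $\{k+m+1,\dots,e\}^q$. Empty sums are zero. Set
$$W_{n,q}(k)=\frac1n\sum_{t=1}^kU_{n,q}(t;1,k)^2+\frac1n\sum_{t=k+1}^nU_{n,q}(t;k+1,n)^2,\qquad 
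\widetilde T_{n,q}=\max_{2q\le k\le n-2q}\frac{U_{n,q}(k;1,n)^2}{W_{n,q}(k)},$$
with $0/0=0$. For $m=0$ this is the statistic of ZWS. For $q=2$ the trimming is that of Wang et al. (2022).

Under the null, stationarity makes the mean of $U_{n,q}$ invariant under time shifts. We therefore also define, with $w=\lfloor\min(k-s+1,e-k)/2\rfloor$,
$$U^\dagger_{n,q}(k;s,e)=2U_{n,q}(k;k-w+1,k+w)-U_{n,q}(k-w;k-2w+1,k)-U_{n,q}(k+w;k+1,k+2w).$$
Its null mean is exactly zero whenever the terms are integrable, and a change at $k$ affects only the first term. Let $T^\dagger_{n,q}$ be $\widetilde T_{n,q}$ with $U^\dagger_{n,q}$ in place of $U_{n,q}$ throughout. Both statistics are location invariant.

### 2.2 Limiting Null Distribution

Let $\mathcal G_t=\sigma(\varepsilon_s:s\ge t)$ and
$$\zeta_{t,h}=\mathbb E[Z_t\mid\mathcal G_{t-h}]-\mathbb E[Z_t\mid\mathcal G_{t-h+1}],\qquad\text{so that}\quad Z_t=\sum_{h\ge0}\zeta_{t,h}.$$
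For a random vector $Y$, put
$$N_q(Y)=\Big\{\sum_{l_1,\dots,l_4=1}^p\big(\mathbb E[Y_{l_1}Y_{l_2}Y_{l_3}Y_{l_4}]\big)^q\Big\}^{1/(4q)} .$$
A superscript $\{u\}$ means that the whole series $(\varepsilon_{t,u})_{t\in\mathbb Z}$ is replaced by an independent copy. For a fixed $\nu>2q^*$, let $A_h$ be the matrix with entries
$$A_h(l,u)=\big\|\zeta_{0,h,l}-\zeta_{0,h,l}^{\{u\}}\big\|_{L^\nu}.$$
Below, $(\theta_h)_{h\ge0}$ is a nonnegative summable sequence not depending on $n$, and $\Theta_m=\sum_{h>m}\theta_h$. All bounds are required for every $n$, $h\ge0$ and $q\in I$.

**Assumption 2.1.** $\Omega\ne0$ and $N_q(\zeta_{0,h})\le\theta_h\sigma_q$. Moreover, $\Theta_m\to0$ and $m/n\to\eta\in[0,1/(8q^*))$.

**Assumption 2.2.** One of the following holds.

- (a) $(np)^{q^*}\Theta_m\to0$.
- (b) $\max_l\|\zeta_{0,h,l}\|_{L^\nu}\le\theta_h$ and $p\,\Theta_m=o(\sigma_q^q)$.
- (c) $\max_l\|\zeta_{0,h,l}\|_{L^\nu}\le\theta_h$ and $\|A_h^T\mathbf 1_p\|_2\le\theta_h\sigma_q^q$.

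For Gaussian limits we also use the condition
$$\operatorname{tr}\big[(\Omega^{\circ c}\,\Omega^{\circ(q-c)})^2\big]=o(\|\Omega\|_q^{2q}),\qquad 1\le c<q,\ q\in I.\tag{2.1}$$
The next assumption is a simple sufficient condition.

**Assumption 2.3.** $p\to\infty$, $\operatorname{tr}\Omega\ge c_0p$ for a constant $c_0>0$, and $\|v^T\zeta_{0,h}\|_{L^4}\le\theta_h\|v\|_2$ for all $v\in\mathbb R^p$.

**Proposition 2.1.** The following hold, possibly after multiplying $(\theta_h)$ by a constant.

1. Assumption 2.3 implies $\sigma_q^q\asymp\sqrt p$, the bound on $N_q$ in Assumption 2.1, and (2.1).
2. If $p\to\infty$, $\operatorname{tr}\Omega\ge c_0p$ and $\|A_h\|_s\le\theta_h$, then Assumptions 2.3 and 2.2(c) hold.
3. Let the $Z_t$ be i.i.d. with $p\to\infty$ and $\min_l\operatorname{var}(Z_{0,l})\ge c_0$. Suppose that, for some $r>2$,
$$|\operatorname{cum}(Z_{0,l_1},\dots,Z_{0,l_k})|\le C\big(1\vee\max_{i,j}|l_i-l_j|\big)^{-r},\qquad k=2,4.$$
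Then Assumption 2.3 holds with $\theta_h=0$ for $h\ge1$. Hence Assumptions 2.1 and 2.2(a) hold with $m=0$.

**Remark 2.1** (Discussion of Assumptions). ZWS impose the cumulant bound in part 3 for all $k\le8$. Case (a) needs only four moments, and for geometric $\theta_h$ it holds once $m/\log(np)\to\infty$. Under Assumption 2.3, the rate condition in (b) reads $p\,\Theta_m^2\to0$. Case (c) does not link $p$ to $n$ or $m$.

For a linear process $Z_t=\sum_hC_h\varepsilon_{t-h}$ whose innovations have bounded $\nu$-th moments, $A_h\le C|C_h|$ entrywise. For a nonlinear model, suppose that
$$\|\zeta_{0,h,l}\|_{L^\nu}\le C(1+h)^{-\alpha},\qquad \|Z_{0,l}-Z_{0,l}^{\{u\}}\|_{L^\nu}\le C(1+|l-u|)^{-\beta},\quad u\in\mathbb Z,$$
with $\alpha,\beta>1$ and $1/\alpha+1/\beta<1$. Then $A_h(l,u)$ is at most twice the smaller of the two bounds. Its row and column sums are thus $O((1+h)^{-\alpha(1-1/\beta)})$, which gives a summable bound on $\|A_h\|_s$.

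Strong cross-sectional dependence is also allowed. Suppose $\|\Omega\|_q^q\asymp p^2$, as under compound symmetry, and $\max_l\|\zeta_{0,h,l}\|_{L^\nu}\le\theta_h$. Then the bound on $N_q$ holds up to a constant, and (b) only requires $\Theta_m\to0$.

Let $\mathcal S_{n,q}$ be the set of increasing separated tuples in $\{1,\dots,n\}^q$, and let $\mathcal S_q^\eta=\{x\in[0,1]^q:x_{j+1}-x_j>\eta\text{ for all }j\}$. Our intermediate process is
$$V_{n,q}(x)=a_{n,q}^{-1}\sum_{i\in\mathcal S_{n,q},\ i\le nx}\langle Z_{i_1},\dots,Z_{i_q}\rangle,\qquad x\in[0,1]^q,$$
where $i\le nx$ is meant coordinatewise. Put $V^*_{n,q}=V_{n,q}$ in cases (a) and (b), and $V^*_{n,q}=V_{n,q}-\mathbb EV_{n,q}$ in case (c). Let $\mathbb B_q$, $q\in I$, be independent Gaussian white noises on $[0,1]^q$. Write $V_q$ for the continuous version of $x\mapsto\mathbb B_q(\mathcal S^\eta_q\cap[0,x])$.

**Theorem 2.1.** Let Assumptions 2.1 and 2.2 hold.

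1. Let $V^G_{n,q}$ be $V_{n,q}$ computed from i.i.d. $N(0,\Omega)$ vectors. Both $V^*_{n,q}$ and $V^G_{n,q}$ are asymptotically tight, and for every bounded continuous $\varphi$ on $\prod_{q\in I}\ell_\infty([0,1]^q)$,
$$\mathbb E\varphi\big(\{V^*_{n,q}\}_{q\in I}\big)-\mathbb E\varphi\big(\{V^G_{n,q}\}_{q\in I}\big)\to0 .$$
2. If (2.1) also holds, then $\{V^*_{n,q}\}_{q\in I}\leadsto\{V_q\}_{q\in I}$.

For $m=0$ and nonempty subsamples, the process $a_{n,q}^{-1}S_{n,q,c}(r;[a,b])$ of ZWS equals $c!(q-c)!$ times the increment of $V_{n,q}$ over $(a,r]^c\times(r,b]^{q-c}$. By Proposition 2.1, their Theorem 2.1 is therefore a special case of part 2.

For $0\le a\le r\le b\le1$, let
$$D_{n,q}(r;a,b)=n^{-q}a_{n,q}^{-1}U_{n,q}(\lfloor nr\rfloor;\lfloor na\rfloor+1,\lfloor nb\rfloor),$$
and define $D^\dagger_{n,q}$ likewise. To describe the limits, put $E_-=(a,r]$ and $E_+=(r+\eta,b]$. For $x\in E_-^c\times E_+^{q-c}$, let $g(x;r,a,b)$ be $(-1)^c$ times the volume of
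$$\{y\in E_-^{q-c}\times E_+^c:\text{ any two entries of }(x,y)\text{ differ by more than }\eta\}.$$
Let $g=0$ for all other $x$. With $w=\min(r-a,b-r)/2$, define
$$G_q(r;a,b)=q!\int_{\mathcal S_q^\eta}g(x;r,a,b)\,\mathbb B_q(dx),$$
$$G_q^\dagger(r;a,b)=2G_q(r;r-w,r+w)-G_q(r-w;r-2w,r)-G_q(r+w;r,r+2w),$$
$$\Psi(G)=\sup_{r\in[0,1]}\frac{G(r;0,1)^2}{\int_0^rG(u;0,r)^2du+\int_r^1G(u;r,1)^2du}.$$

**Theorem 2.2.** Let $\mathcal H_0$, Assumptions 2.1 and 2.2, and (2.1) hold. Then, jointly over $q\in I$,
$$D^\dagger_{n,q}\leadsto G_q^\dagger,\qquad T^\dagger_{n,q}\xrightarrow{\mathcal D}\Psi(G^\dagger_q).$$
In cases (a) and (b) we also have, jointly over $q\in I$,
$$D_{n,q}\leadsto G_q,\qquad \widetilde T_{n,q}\xrightarrow{\mathcal D}\Psi(G_q).$$
The limits are almost surely finite and independent across $q$. Their laws depend only on $q$ and $\eta$.

If $\eta=0$, then $g(x)=\prod_jf(x_j)$ on $\mathcal S^0_q$, where $f=(b-r)\mathbf 1_{(a,r]}-(r-a)\mathbf 1_{(r,b]}$. So $G_q$ is the limit process of ZWS, and their critical values apply to $\widetilde T_{n,q}$ unchanged. Under the conditions of Proposition 2.1(2), the conclusion for $T^\dagger_{n,q}$ holds with $m=\lfloor\sqrt n\rfloor$, say, for every summable $(\theta_h)$ and every sequence $p\to\infty$.

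The next result shows that the rate condition in (b) is sharp when $2\in I$, and that trimming alone is not enough in case (c).

**Proposition 2.2.** Let $Z_{t,l}=\sum_{h\ge0}(1+h)^{-1-\alpha}\varepsilon_{t-h,l}$ with $\alpha>0$ and i.i.d. standard normal $\varepsilon_{t,l}$, so that $\Theta_m\asymp m^{-\alpha}$. Let $p,m\to\infty$ and $m=o(n)$. Then $V_{n,q}\leadsto V_q$ if and only if $p=o(m^{\alpha q})$. If $p/m^{2\alpha}\to\infty$, then $\widetilde T_{n,2}\to120$ in probability under $\mathcal H_0$.

### 2.3 Adaptive Test

Let $t_q$ be a continuity point of the law of $\Psi(G_q^\dagger)$, and reject when $T^\dagger_{n,q}>t_q$ for some $q\in I$. By Theorem 2.2, the size tends to
$$1-\prod_{q\in I}P\big(\Psi(G^\dagger_q)\le t_q\big).$$
The minimum $p$-value rule of He et al. (2021) and ZWS thus carries over to time series, with no estimate of $\Omega$ or of the bias. In cases (a) and (b), the same holds for $\widetilde T_{n,q}$.

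### 2.4 Power Analysis

Suppose the mean changes once, by a vector $\Delta_n$ with $d$ nonzero entries, after time $k_1=\lfloor\tau n\rfloor$, where $\tau\in(0,1)$. Put
$$\gamma_{n,q}=n^{q/2}\|\Delta_n\|_q^q/\|\Omega\|_q^{q/2},\qquad J_q(r;a,b)=\big((r\wedge\tau)-a\big)_+^q\,\big(b-(r\vee\tau)\big)_+^q .$$
Form $J_q^\dagger$ from $J_q$ as $G_q^\dagger$ is formed from $G_q$.

**Theorem 2.3.** Let Assumptions 2.1 and 2.2 hold with $\eta=0$. In case (c), assume also that $q=2$ or $d\,\Theta_m=o(\sigma_q^q)$.

1. If $\gamma_{n,q}\to\infty$, then $T^\dagger_{n,q}\to\infty$ in probability.
2. If $\gamma_{n,q}\to\gamma\in[0,\infty)$ and Assumption 2.3 holds, then $T^\dagger_{n,q}\xrightarrow{\mathcal D}\Psi(G_q^\dagger+\gamma J_q^\dagger)$.

In cases (a) and (b), both statements also hold for $\widetilde T_{n,q}$, with limit $\Psi(G_q+\gamma J_q)$ in part 2.

**Remark 2.2.** Under Assumption 2.3, the extra condition in case (c) holds whenever $d=O(\sqrt p)$. This includes the sparse regime of ZWS, where $q\ge4$ is useful. Dense changes are covered by $q=2$, which needs no extra condition.

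## 3 Change-point Estimation

In the model of Section 2.4, let $\hat k$ attain the maximum defining $\widetilde T_{n,q}$, and let $\hat\tau=\hat k/n$.

**Theorem 3.1.** Let Assumption 2.1 hold with $\eta=0$, together with Assumption 2.2(a) or (b). If $\gamma_{n,q}\to\infty$, then
$$\hat\tau-\tau=O_p\Big(\gamma_{n,q}^{-1/q}+\frac{m+1}{n}\Big).$$

**Remark 3.1.** For i.i.d. noise and $q=2$, ZWS obtained the rate $o_p(\gamma_{n,2}^{-1/4+\kappa})$ for $0<\kappa<1/4$. Apart from the rounding error $1/n$, Theorem 3.1 improves the exponent to $-1/2$, and it covers every even $q$. We do not claim optimality. For $q=2$, other estimators achieve faster rates; see Wang et al. (2026).

## 4 Conclusion

We have shown that the joint limit theory for $L_q$-norm based change point statistics holds under nonlinear serial dependence. With differencing, it requires no restriction on the growth of the dimension.

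Some questions remain. Under polynomial dependence we use more than $2q^*$ moments, and we do not know whether four are enough. The rate condition in (b) is proved sharp only when $2\in I$. We have not studied finite sample behavior, including the power lost through differencing.

# Supplement

## 5 Technical Appendix

Constants $C$ do not depend on $n$. A *box* is a product of intervals. For a function $v$ on $[0,1]^q$, $v(B)$ is its rectangular increment over the box $B$, extended additively to finite disjoint unions.

We use Burkholder's inequality in the form of Rio (2009): for martingale differences $d_k$ and $r\ge2$,
$$\Big\|\sum_kd_k\Big\|_{L^r}^2\le(r-1)\sum_k\|d_k\|_{L^r}^2.\tag{5.1}$$
If the series $(\varepsilon_{t,u})_t$ are revealed one $u$ at a time, the $u$-th martingale difference of a variable $F$ is a conditional expectation of $F-F^{\{u\}}$. Hence
$$\|F-\mathbb EF\|_{L^r}^2\le(r-1)\sum_u\|F-F^{\{u\}}\|_{L^r}^2.\tag{5.2}$$

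The vector $\zeta_{t,h}$ depends only on $\varepsilon_{t-h},\dots,\varepsilon_t$, and $\mathbb E[\zeta_{t,h}\mid\mathcal G_{t-h+1}]=0$. So $\zeta_{t,h}$ and $\zeta_{t',h'}$ are uncorrelated unless $t-h=t'-h'$. It follows that the vectors $M_t=\sum_{h\ge0}\zeta_{t+h,h}$ are reverse martingale differences with
$$\operatorname{cov}(M_t)=\sum_{h,h'}\mathbb E[\zeta_{h,h}\zeta_{h',h'}^T]=\Omega .$$

We first deduce Theorem 2.2 from Theorem 2.1.

**Proof of Theorem 2.2.**

*Step 1: an identity.* Let $E_-=\{s,\dots,k\}$ and $E_+=\{k+m+1,\dots,e\}$. For a separated $y\in E_-^{q-c}\times E_+^c$, let $E_c(y)$ consist of those $i\in E_-^c\times E_+^{q-c}$ whose entries all differ by more than $m$ from every entry of $y$. This set is a disjoint union of at most $(q+1)^q$ boxes.

Expand the product in $U_{n,q}$. There are $\binom qc$ ways to take $c$ factors from $E_-$, and sorting the indices used gives a factor $c!(q-c)!$. The unused indices form $y$. Thus
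$$U_{n,q}(k;s,e)=q!\sum_{c=0}^q(-1)^c\sum_y\ \sum_{i\in E_c(y)\cap\mathcal S_{n,q}}\langle X_{i_1},\dots,X_{i_q}\rangle.\tag{5.3}$$

*Step 2: process convergence.* Under the null we may replace $X$ by $Z$. Then (5.3) reads $D_{n,q}=\Phi_n(V_{n,q})$, where
$$\Phi_n(v)=q!\sum_c(-1)^cn^{-q}\sum_yv\big(n^{-1}E_c(y)\big)$$
and each integer $t$ is identified with $(t-1,t]$. The linear maps $\Phi_n$ have uniformly bounded norms.

If $v$ is continuous, $v(B)$ is uniformly continuous in the endpoints of $B$. The endpoints here are minima and maxima of numbers among $s-1$, $k$, $k+m$, $e$, $y_j+m$ and $y_j-m-1$, divided by $n$. So $\Phi_n(v)$ is a Riemann sum that converges uniformly in $(r,a,b)$ to the corresponding integral $\Phi(v)$, which is continuous in $(r,a,b)$. The stochastic Fubini theorem gives $\Phi(V_q)=G_q$.

By Theorem 2.1 and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1), $\Phi_n(V^*_{n,q})\leadsto G_q$ jointly in $q$. This proves the process convergence in cases (a) and (b). In case (c) it gives $D_{n,q}-\mathbb ED_{n,q}\leadsto G_q$. Since $\mathbb ED^\dagger_{n,q}=0$, we again get $D^\dagger_{n,q}\leadsto G_q^\dagger$.

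*Step 3: the denominators.* The statistics converge by continuous mapping once the denominator in $\Psi$ is almost surely bounded away from zero. It is continuous in $r$, so we need only show that it has no zero. The argument below is unchanged if a deterministic Lipschitz function is added to $G_q$.

Consider $G_q$ and $r\in[1/2,1]$. Choose distinct $u_1,u_2,u_3\in(1/8,1/4)$, no two at distance $\eta$, and put $g_j=g(\cdot\,;u_j,0,r)$. Given $j$, take an interior point $x$ of $\mathcal S^\eta_q$ with $x_q=u_j$ and with no other coordinate in $\{u_i,u_i+\eta:i\le3\}$. This is possible because $q\eta<1/8$. Near $x$, the functions $g_i$ with $i\ne j$ are continuous. In contrast, $g_j$ is a positive constant for $x_q<u_j$ and is nonpositive for $x_q>u_j$. So $g_1,g_2,g_3$ are linearly independent.

By compactness, the Gaussian vectors $Y(r)=(G_q(u_j;0,r))_{j\le3}$ have densities bounded uniformly in $r$. Also $\mathbb E\|Y(r)-Y(r')\|_2^2\le C|r-r'|$, so $Y$ is almost surely Hölder continuous of order $2/5$. Using a grid of mesh $1/N$, the probability that $Y$ has a zero and Hölder constant at most $K$ is at most $CN(KN^{-2/5})^3$, which tends to zero. Thus $Y$ has no zero, and $\int_0^rG_q(u;0,r)^2du>0$ for all $r\ge1/2$. For $r\le1/2$, argue in the same way with $G_q(u_j;r,1)$ and $u_j\in(3/4,7/8)$.

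For $G_q^\dagger$, we have $G_q^\dagger(u;0,r)=G_q^\dagger(u;0,1)$ when $u\le1/4$ and $r\ge1/2$. The variable $G_q^\dagger(1/4;0,1)$ is a nondegenerate Gaussian, because exactly one of its three kernels is nonzero on $\mathcal S_q^\eta\cap(0,1/8]^q$. Hence $\int_0^{1/4}G_q^\dagger(u;0,1)^2du>0$ almost surely. For $r\le1/2$, use $u\ge3/4$. ∎

**Proof of Proposition 2.1.**

1. Let $\kappa(Y)=\sup_{\|v\|_2=1}\|v^TY\|_{L^4}$, and let $Y^1,\dots,Y^c$ be independent. Conditioning on $Y^2,\dots,Y^c$ and applying Minkowski's inequality gives, for $y\in\mathbb R^p$,
$$\Big\|\sum_ly_lY^1_l\cdots Y^c_l\Big\|_{L^4}\le\kappa(Y^1)\Big\|\sum_ly_l^2\prod_{j\ge2}(Y^j_l)^2\Big\|_{L^2}^{1/2}\le\|y\|_2\prod_j\kappa(Y^j).\tag{5.4}$$
For i.i.d. copies of $Y$ we have $\|\langle Y^1,\dots,Y^q\rangle\|_{L^4}=N_q(Y)^q$. Hence $N_q(\zeta_{0,h})^q\le\sqrt p\,\theta_h^q$.

   Since $v^T\Omega v=\mathbb E(v^TM_0)^2$, we have $\|\Omega\|_s\le C$, and Schur's inequality gives $\|\Omega^{\circ c}\|_s\le C$. So the traces in (2.1) are $O(p)$, and $\|\Omega\|_q^q=\mathbf 1^T\Omega^{\circ q}\mathbf 1\le Cp$. Finally, $\|\Omega\|_q^q\ge\sum_l\Omega_{ll}^q\ge c_0^qp$.

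2. By (5.2), $\|v^T\zeta_{0,h}\|_{L^\nu}\le\sqrt{\nu-1}\,\|A_h\|_s\|v\|_2$. Also $\|A_h^T\mathbf 1_p\|_2\le\theta_h\sqrt p\le C\theta_h\sigma_q^q$.

3. Take $\varepsilon_t=Z_t$ and $\|v\|_2=1$. The absolute row sums of $\Omega$ are bounded, so it suffices to bound the fourth cumulant of $v^TZ_0$. A quadruple of diameter less than $2^k$ lies in one of the windows $(j2^k,(j+2)2^k]$. By Cauchy–Schwarz in each window, the sum of $|v_{l_1}\cdots v_{l_4}|$ over such quadruples is at most $C4^k$. The cumulant is therefore at most $C\sum_{k\ge0}2^{(2-r)k}<\infty$ in absolute value. ∎

The proof of Theorem 2.1 uses five lemmas.

**Lemma 5.1.** $N_q$ is a norm with $\max_l\|Y_l\|_{L^4}\le N_q(Y)\le p^{1/q}\max_l\|Y_l\|_{L^4}$. Moreover:

1. $\|\langle Y^1,\dots,Y^q\rangle\|_{L^4}\le\prod_jN_q(Y^j)$ for independent $Y^1,\dots,Y^q$.
2. $N_q(\sum_kd_k)^2\le3\sum_kN_q(d_k)^2$ for vector martingale differences $d_k$.
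3. $N_q(v)=\|v\|_q$ for constant $v$, and $N_q(Y)\le3^{1/4}\sigma_q$ for $Y\sim N(0,\Omega)$.

*Proof.* The two-sided bound follows from the definition. Part 1 is Hölder's inequality applied to
$$\mathbb E\langle Y^1,\dots,Y^q\rangle^4=\sum_{l_1,\dots,l_4}\prod_j\mathbb E[Y^j_{l_1}\cdots Y^j_{l_4}],$$
and it is an equality for i.i.d. vectors. Take $q$ independent copies of a pair $(Y,Y')$ and expand $\langle Y^1+Y'^1,\dots,Y^q+Y'^q\rangle$. This gives $N_q(Y+Y')^q\le(N_q(Y)+N_q(Y'))^q$.

For part 2, take $q$ independent copies of the martingale and apply (5.1) to each copy in turn. With part 1, this yields $N_q(\sum d_k)^{2q}\le3^q\sum_{k_1,\dots,k_q}\prod_jN_q(d_{k_j})^2$. Part 3 follows from the definition and Isserlis' formula. ∎

**Lemma 5.2.** Let $F$ be a random additive set function on $\{1,\dots,n\}^c$. Suppose that $\|F(B)\|_{L^r}\le K(|B|/n^c)^{1/2}$ for all boxes $B$, where $r>2$. Then the maximum of $|F(B)|$ over boxes having a side of length at most $\delta n$ has $L^r$ norm at most $CK\delta^{1/2-1/r}$, for $0<\delta\le1$.

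*Proof.* An integer interval is a disjoint union of dyadic intervals, at most two of each length. There are at most $\prod_j(n/2^{k_j})$ dyadic boxes with side lengths $2^{k_1},\dots,2^{k_c}$. The maximum of $|F|$ over them therefore has norm at most $K\prod_j(2^{k_j}/n)^{1/2-1/r}$. Now sum over $2^{k_j}\le n$, with $2^{k_j}\le\delta n$ for at least one $j$. ∎

**Lemma 5.3.** Let $\Lambda$ be a $c$-linear form on $\mathbb R^p$, let $F\subset\mathcal S_{n,c}$, and let $h_1,\dots,h_c\le m$. Then
$$\Big\|\sum_{i\in F}\Lambda(\zeta_{i_1,h_1},\dots,\zeta_{i_c,h_c})\Big\|_{L^4}^2\le3^c\sum_{i\in F}\|\Lambda(\zeta_{i_1,h_1},\dots,\zeta_{i_c,h_c})\|_{L^4}^2,$$
and the arguments within each term are independent. For $c=1$, $h_1$ may be arbitrary. The same inequality holds for sums of $\Lambda(Y^1_{i_1},\dots,Y^c_{i_c})$ over strictly increasing tuples, if the centered collections $(Y^1_t,\dots,Y^c_t)$ are independent over $t$.

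*Proof.* The windows $[i_j-h_j,i_j]$ are disjoint and ordered, which gives the independence. Fix $i_1,\dots,i_{j-1}$, and let $F_t$ be the sum of the terms with these indices and with $i_j=t$. Put
$$\mathcal A_t=\sigma(\varepsilon_s:s\le i_{j-1})\vee\mathcal G_{t-h_j},$$
omitting the first field if $j=1$. Then $F_t$ is $\mathcal A_t$-measurable. All arguments except $\zeta_{t,h_j}$ are $\mathcal A_{t+1}$-measurable, and $\mathbb E[\zeta_{t,h_j}\mid\mathcal A_{t+1}]=0$ because $t-h_j>i_{j-1}$. So the $F_t$ are reverse martingale differences. Apply (5.1) for $j=1,\dots,c$ in turn. The other two cases are proved in the same way. ∎

Lags above $m$ destroy this structure. We handle them one coordinate at a time.

**Lemma 5.4.** Let $(d^j_k)_k$, $j=1,\dots,c$, be real martingale differences for one filtration. Suppose $\|d^j_k\|_{L^\nu}\le u^j_k$, where $\nu\ge2c$. Then, for every finite $F\subset\mathbb Z^c$,
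$$\Big\|\sum_{k\in F}d^1_{k_1}\cdots d^c_{k_c}\Big\|_{L^{\nu/c}}\le C_{c,\nu}\prod_j\|u^j\|_2 .$$

*Proof.* We use induction on $c$. Split the sum according to $t=\max_jk_j$ and the set $K$ of positions attaining this maximum. The part belonging to $(K,t)$ is $R_{K,t}\prod_{j\in K}d^j_t$, where $R_{K,t}$ is a sum of the same kind, of order $c-|K|$, with all indices below $t$. If $|K|=c$, then $R_{K,t}\in\{0,1\}$. By Hölder's inequality and the induction hypothesis, this part has $L^{\nu/c}$ norm at most
$$C\prod_{j\in K}u^j_t\prod_{j\notin K}\|u^j\|_2 .$$
If $|K|=1$, the parts are martingale differences in $t$, and (5.1) applies. If $|K|\ge2$, use the triangle inequality and $\sum_t\prod_{j\in K}u^j_t\le\prod_{j\in K}\|u^j\|_2$. ∎

Fix $v\in\mathbb R^p$ with $\|v\|_q=1$ and $d$ nonzero entries. For $1\le c\le q$ and $F\subset\{1,\dots,n\}^c$, define
$$H_c(F)=n^{-c/2}\sigma_q^{-c}\sum_{i\in F\cap\mathcal S_{n,c}}\langle Z_{i_1},\dots,Z_{i_c},v,\dots,v\rangle,$$
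with $q-c$ copies of $v$. Thus $H_q$ gives the increments of $V_{n,q}$. The cases $c<q$ are needed under the alternative. Let $\bar H_c$ be the same expression with $\bar Z_t=\sum_{h\le m}\zeta_{t,h}$ in place of $Z_t$. Summing Lemma 5.3 over the lags and using Lemma 5.1, we get
$$\|\bar H_c(F)\|_{L^4}\le C(|F|/n^c)^{1/2}.\tag{5.5}$$
For $c=1$, this bound also holds for $H_1$ itself.

**Lemma 5.5.** Let Assumption 2.1 hold, and take maxima over all boxes.

1. In cases (a) and (b), $\max_B|H_c(B)-\bar H_c(B)|=o_p(1)$ for $c\le q$. The same holds in case (c) if $c<q$ and $d\,\Theta_m=o(\sigma_q^q)$.
2. In case (c), $\max_B|H_q(B)-\mathbb EH_q(B)-\bar H_q(B)|=o_p(1)$.

*Proof.* When $c=q$, set $d=p$ and $|v_l|^0=1$. Then $\sum_l|v_l|^{q-c}\le d^{c/q}$ in all cases.

In case (a), Lemma 5.1 and Markov's inequality give
$$\max_{t,l}(|Z_{t,l}|+|\bar Z_{t,l}|)=O_p((np)^{1/4}\sigma_q),\qquad\max_{t,l}|Z_{t,l}-\bar Z_{t,l}|=O_p((np)^{1/4}\sigma_q\Theta_m).$$
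Bounding term by term, the maximum in part 1 is $O_p(n^{c/2}p^{c/q}(np)^{c/4}\Theta_m)=O_p((np)^q\Theta_m)$.

For the other cases, let $r=\nu/c>2$. For $h=(h_1,\dots,h_c)$, put
$$F_{h,l}=\sum_{i\in B\cap\mathcal S_{n,c}}\prod_j\zeta_{i_j,h_j,l}.$$
Apply Lemma 5.4 with the filtration $(\mathcal G_{-k})_k$ and $d^j_k=\zeta_{h_j-k,h_j,l}\mathbf 1(h_j-k\in B_j)$, where $B=\prod_jB_j$. This gives $\|F_{h,l}\|_{L^r}\le C|B|^{1/2}\prod_j\theta_{h_j}$.

The difference $H_c-\bar H_c$ involves only those $h$ with $\max_jh_j>m$, and the sum of $\prod_j\theta_{h_j}$ over them is at most $C\Theta_m$. Hence
$$\|H_c(B)-\bar H_c(B)\|_{L^r}\le C\,(d\,\Theta_m/\sigma_q^q)^{c/q}\,\Theta_m^{1-c/q}\,(|B|/n^c)^{1/2}.$$
Lemma 5.2 now proves part 1.

For part 2, telescope $F_{h,l}-F_{h,l}^{\{u\}}$ into $q$ sums, each with one factor $\zeta-\zeta^{\{u\}}$ and with the other factors equal to $\zeta$ or $\zeta^{\{u\}}$. All factors are reverse martingale differences for the filtration generated by the innovations together with their copies. Lemma 5.4 gives
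$$\|F_{h,l}-F_{h,l}^{\{u\}}\|_{L^r}\le C|B|^{1/2}\sum_jA_{h_j}(l,u)\prod_{k\ne j}\theta_{h_k}.$$
Sum over $l$ and apply (5.2) and Minkowski's inequality:
$$\Big\|\sum_l(F_{h,l}-\mathbb EF_{h,l})\Big\|_{L^r}\le C|B|^{1/2}\sum_j\|A_{h_j}^T\mathbf 1_p\|_2\prod_{k\ne j}\theta_{h_k}\le C|B|^{1/2}\sigma_q^q\prod_k\theta_{h_k}.$$
Since $\mathbb E\bar H_q=0$, summing over $\max_jh_j>m$ yields
$$\|H_q(B)-\mathbb EH_q(B)-\bar H_q(B)\|_{L^r}\le C\Theta_m(|B|/n^q)^{1/2}.$$
Lemma 5.2 completes the proof. ∎

**Proof of Theorem 2.1.** By Lemma 5.5, we may replace $V^*_{n,q}(x)$ by $\bar V_{n,q}(x)=\bar H_q(\{i\le nx\})$. If $\|x-x'\|_\infty\le\delta$, then $\bar V_{n,q}(x)-\bar V_{n,q}(x')$ is a signed sum over $q$ boxes, each with a side of length at most $\delta n+1$. So (5.5) and Lemma 5.2 give asymptotic equicontinuity and tightness. By Lemma 5.1(3), i.i.d. Gaussian data satisfy the same assumptions, so this applies to $V^G_{n,q}$ too.

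By a subsequence argument, it remains to treat the finite dimensional distributions. Fix finitely many pairs $(q,x)$.

*Step 1: blocking.* Let $L=\lfloor n^{1/2}\rfloor$, $K=\lfloor n/L\rfloor$ and $m_0=m\wedge\lfloor n^{1/4}\rfloor$. Then $\Theta_{m_0}\to0$. By Lemmas 5.1 and 5.3, dropping all lags above $m_0$ changes $\bar V_{n,q}(x)$ by $O(\Theta_{m_0})$ in $L^4$. For $k\le K$, put
$$\mathcal I_k=\{(k-1)L+m_0+1,\dots,kL\},\qquad \xi_k=L^{-1/2}\sum_{t\in\mathcal I_k}\sum_{h\le m_0}\zeta_{t,h}.$$
The $\xi_k$ are i.i.d.

Let $\mathcal K(x)$ be the set of $k_1<\dots<k_q$ for which all integer points of $\prod_j((k_j-1)L,k_jL]$ lie in $\{i\in\mathcal S_{n,q}:i\le nx\}$. Suppose a tuple of the latter set is not in $\bigcup_{k\in\mathcal K(x)}\prod_j\mathcal I_{k_j}$. Then it has an entry outside $\bigcup_k\mathcal I_k$, a gap in $(m,m+2L]$, or an entry $i_j>nx_j-L$. There are $O(n^q(m_0/L+L/n))=o(n^q)$ such tuples. By Lemmas 5.1 and 5.3 again,
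$$\bar V_{n,q}(x)=P_{q,x}(\xi)+o_p(1),\qquad P_{q,x}(\xi)=(L/n)^{q/2}\sigma_q^{-q}\sum_{k\in\mathcal K(x)}\langle\xi_{k_1},\dots,\xi_{k_q}\rangle .$$

*Step 2: matching the covariance.* The vector $\xi_1'=L^{-1/2}\sum_{t=1}^LM_t$ has covariance exactly $\Omega$. We can write
$$\xi'_1-\xi_1=L^{-1/2}\sum_h\sum_{t\in F_h}\zeta_{t+h,h},$$
where $F_h\subset\{1,\dots,L\}$, and $|F_h|=m_0$ for $h\le m_0$. Lemma 5.1(2) gives
$$N_q(\xi_1)+N_q(\xi_1')\le C\sigma_q,\qquad N_q(\xi_1'-\xi_1)\le C\sigma_q\big(\sqrt{m_0/L}+\Theta_{m_0}\big)=o(\sigma_q).$$
Take i.i.d. copies $(\xi_k,\xi'_k)$ of this pair, which leaves the law of $(\xi_k)_k$ unchanged. Telescoping and the last case of Lemma 5.3 show that $P_{q,x}(\xi)-P_{q,x}(\xi')\to0$ in $L^4$.

*Step 3: Gaussian replacement.* Let $P$ be the vector of the chosen $P_{q,x}$. Replace $\xi'_1,\dots,\xi'_K$ one at a time by independent $Y_k\sim N(0,\Omega)$. At the $k$-th step, $P$ is an affine function of its $k$-th argument, with coefficients independent of that argument. The linear part involves at most $CK^{q-1}$ tuples. By Lemmas 5.1 and 5.3, its $L^4$ norm is $O(K^{-1/2})$, whether it is evaluated at $\xi'_k$ or at $Y_k$.

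Let $\psi$ have bounded derivatives up to order three. Since $\xi_k'$ and $Y_k$ have the same mean and covariance, Taylor's formula gives
$$|\mathbb E\psi(P(\xi'))-\mathbb E\psi(P(Y))|\le CK\cdot K^{-3/2}\to0.$$
The same steps apply to $V^G_{n,q}$ and lead to the same $P(Y)$. This proves part 1.

*Step 4: the Gaussian limit.* We use the theorems of Nualart–Peccati and Peccati–Tudor (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). They state that a vector of multiple Wiener–Itô integrals of fixed orders is asymptotically Gaussian if its covariance converges and each symmetric kernel $\phi$ of order $q$ satisfies $\|\phi\otimes_c\phi\|\to0$ for $1\le c<q$.

Choose $b_1,\dots,b_p\in\mathbb R^p$ with $b_l^Tb_{l'}=\Omega_{ll'}$. Then $P_{q,x}(Y)$ is a $q$-fold integral over $\mathbb R^K\otimes\mathbb R^p$ with kernel $f\otimes\mathsf t$. Here $f$ is the symmetrization of $(L/n)^{q/2}\mathbf 1_{\mathcal K(x)}$, so $\|f\|\le1$, and $\mathsf t=\sigma_q^{-q}\sum_lb_l^{\otimes q}$. Contractions factorize, and therefore
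$$\|(f\otimes\mathsf t)\otimes_c(f\otimes\mathsf t)\|^2\le\|\mathsf t\otimes_c\mathsf t\|^2=\frac{\operatorname{tr}[(\Omega^{\circ c}\Omega^{\circ(q-c)})^2]}{\|\Omega\|_q^{2q}}\to0.$$
Integrals of different orders are uncorrelated. For equal orders,
$$\operatorname{cov}(P_{q,x}(Y),P_{q,x'}(Y))=(L/n)^q|\mathcal K(x\wedge x')|\to\operatorname{vol}(\mathcal S^\eta_q\cap[0,x\wedge x']).$$
This proves part 2. ∎

**Proof of Proposition 2.2.** Proposition 2.1(2) and Theorem 2.1 give $V_{n,q}-\mathbb EV_{n,q}\leadsto V_q$. So $V_{n,q}\leadsto V_q$ if and only if $\mathbb EV_{n,q}\to0$ uniformly.

Each coordinate has autocovariance $\rho(u)\asymp(1+u)^{-1-\alpha}$, which is positive. By Isserlis' formula, $0\le\mathbb EV_{n,q}(x)\le\beta_{n,q}$, where $\beta_{n,q}=\mathbb EV_{n,q}(\mathbf 1)$. Each pairing contributes at most $(n\sum_{u>m}\rho(u))^{q/2}$ per coordinate.

For a lower bound, keep only the pairing $(1,2),(3,4),\dots$ and the tuples with $m<i_{2j}-i_{2j-1}\le2m$. Their number is of order $(nm)^{q/2}$, and each contributes an amount of order $m^{-(1+\alpha)q/2}$. Hence $\beta_{n,q}\asymp\sqrt p\,m^{-\alpha q/2}$, which proves the first claim.

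For $q=2$, $\mathbb EV_{n,2}(x)$ is proportional to $\sum_{u>m}\rho(u)\min(\lfloor nx_1\rfloor,\lfloor nx_2\rfloor-u)_+$. The lags $u>\sqrt{mn}$ carry a vanishing share of $\sum_{u>m}\rho(u)$. So if $\beta_{n,2}\to\infty$, then $V_{n,2}(x)/\beta_{n,2}\to x_1\wedge x_2$ uniformly in probability. The map $\Phi$ sends this function to $2(r-a)(b-r)(b-a)$. By scale invariance,
$$\widetilde T_{n,2}\xrightarrow{P}\sup_r\frac{30\,r^2(1-r)^2}{r^7+(1-r)^7}=120.\qquad∎$$

**Proof of Theorem 2.3.** For integer arguments write $\mathsf D=n^{-q}a_{n,q}^{-1}U_{n,q}$, and let $\mathsf D^Z$ be its value for the noise alone. Let $J_n(k;s,e)$ be $n^{-2q}$ times the number of pairs $(i,j)$ in the definition of $U_{n,q}(k;s,e)$ with $\max i\le k_1<\min j$. Since $m=o(n)$, $J_n$ converges uniformly to $J_q$ after rescaling time.

Put $\ell=\min(k_1-s+1,e-k_1)_+$. By location invariance, we may assume that on $[s,e]$ the mean equals $\pm\Delta_n$ at $\ell$ time points and vanishes elsewhere. Substitute $X_t=\mu_t+Z_t$ in (5.3). The terms with only noise factors give $\mathsf D^Z$, and those with only mean factors give $\gamma_{n,q}J_n$.

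In a term with $c$ noise factors, fix $y$, one box of its decomposition, and the positions and values of the $q-c$ mean indices. There are at most $Cn^q\ell^{q-c}$ such choices. The noise indices then range over a box intersected with $\mathcal S_{n,c}$. Taking $v=\Delta_n/\|\Delta_n\|_q$, we obtain for all $(k,s,e)$
$$|\mathsf D-\mathsf D^Z-\gamma_{n,q}J_n|\le C\sum_{c=1}^{q-1}\big\{\gamma_{n,q}(\ell/n)^q\big\}^{1-c/q}\max_B|H_c(B)|.\tag{5.6}$$
By (5.5) and Lemmas 5.2 and 5.5, these maxima are $O_p(1)$. When $q=2$ only $c=1$ occurs, and Lemma 5.5 is not needed.

*Part 1.* By Theorem 2.1(1), the differenced version of $\mathsf D^Z$ is uniformly $O_p(1)$. In cases (a) and (b), so is $\mathsf D^Z$ itself. At $k=k_1$ the self-normalizer involves only noise, so it is $O_p(1)$ after normalization. The numerator diverges by (5.6), since $J_q(\tau;0,1)>0$ and $J_q^\dagger(\tau;0,1)>0$.

*Part 2.* Under Assumption 2.3, we may use (5.4) instead of Lemma 5.1 in deriving (5.5). For $1\le c<q$, this replaces the constant in (5.5) by
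$$C\sigma_q^{-c}\|v^{\circ(q-c)}\|_2\le Cp^{-c/(2q)+(c/q-1/2)_+}=Cp^{-\min(c,q-c)/(2q)}\to0.$$
The right side of (5.6) is thus uniformly $o_p(1)$. Steps 2 and 3 in the proof of Theorem 2.2, with the Lipschitz drift $\gamma J_q$, finish the proof. ∎

**Proof of Theorem 3.1.** By (5.6), there is a variable $R_n=O_p(1)$ such that, for all $(k,s,e)$,
$$|\mathsf D-\gamma_{n,q}J_n|\le R_n\Big[1+\big\{\gamma_{n,q}(\ell/n)^q\big\}^{1-1/q}\Big].\tag{5.7}$$
Let $\mathsf W=n^{-2q}a_{n,q}^{-2}W_{n,q}$. We have $J_n\le1$ and $J_n(k_1;1,n)\to\tau^q(1-\tau)^q$. So (5.7) gives
$$\max_k\frac{\mathsf D(k;1,n)^2}{\mathsf D(k_1;1,n)^2}=O_p(1),\qquad \mathsf W(k_1)\le R_n^2 .$$
Since $\hat k$ maximizes the ratio, it follows that $\mathsf W(\hat k)=O_p(1)$.

Put $\chi=\gamma_{n,q}(|\hat k-k_1|/n)^q$, and suppose that $k_1-\hat k\ge2q(m+1)$. An interval of $N\ge2q(m+1)$ integers contains at least $(N/2)^q$ separated $q$-tuples. Hence there is a constant $c_1>0$ such that, for large $n$,
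$$\gamma_{n,q}J_n(t;\hat k+1,n)\ge c_1\chi\qquad\text{for }k_1\le t\le(k_1+n)/2 .$$
For this window, $\ell\le k_1-\hat k$. These values of $t$ make up a fixed fraction of the terms in $\mathsf W(\hat k)$, so (5.7) yields
$$c_1\chi\le C\,\mathsf W(\hat k)^{1/2}+R_n(1+\chi^{1-1/q}).$$
If $\hat k-k_1\ge2q(m+1)$, the same bound follows from $\mathsf D(t;1,\hat k)$ with $k_1/2\le t\le k_1-m$. Therefore $\chi\,\mathbf 1\{|\hat k-k_1|\ge2q(m+1)\}=O_p(1)$, which gives the stated rate. ∎
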